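# Understanding Depth in GAN Generators: One Hidden Layer Is Nearly Optimal for Thick Disconnected Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how deep a ReLU generator must be to produce a probability measure with disconnected support. We consider densities on $[0,1]^D$ that are $\beta$-smooth on finitely many regions with curved $\beta$-smooth boundaries. To approximate such *functions* at the optimal rate, the depth must grow with $\beta$. We show that this is false for *generating* them. Suppose that the support is *thick*, as it is when the components are Lipschitz domains and the density is bounded below. Then one hidden layer, with $O(D\beta)$ uniform noise inputs and $S$ parameters of polynomial size, attains the error $S^{-\beta/D}$ in total variation and $S^{-(\beta+1)/D}$ in Wasserstein distance. No generator with fixed depth, fixed latent dimension and polynomial weights improves these worst-case rates by more than a logarithmic factor. With two hidden layers, thickness is not needed. We also determine, up to factors depending on $D$, which combinations of depth, latent dimension and weight size attain the rates.

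## 1 Introduction

*Generative adversarial networks* (GANs) (Goodfellow et al., 2014) represent a probability measure by passing noise through a neural network, the generator. Clustered data occupy several separate regions, and their density can jump across curved boundaries. The paper *Understanding GANs via Generalization Analysis for Disconnected Support*, cited below as [DS], proposed this property as an explanation of the success of GANs. Its argument is that deep networks approximate the discontinuous maps that generate such measures. One of its aims was a rule for choosing the numbers of layers and connections.

Function approximation suggests that many layers are needed. A ReLU network with $L$ hidden layers and $S$ parameters cannot approximate a smooth non-affine function with an error below $S^{-O(L)}$ (Yarotsky, 2017; Safran & Shamir, 2017; Petersen & Voigtlaender, 2018). Any analysis that fixes a smooth generating map and approximates it therefore needs a depth proportional to the smoothness. A generator, however, is judged only by the law of its output.

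This paper shows that the difference removes the need for depth. A single hidden layer can evaluate a polynomial very accurately on a small part of the latent space, and can detect when its input lies outside that part. We use the successful evaluations to draw the fine details of the measure. We send the failed ones into the interior of the support, where they replace mass that had to be generated anyway.

The contributions are as follows.

1. For piecewise smooth measures with thick support, one hidden layer attains the optimal approximation rates up to logarithms, at every smoothness $\beta\ge1$. It uses $O(D\beta)$ uniform inputs and polynomial weights (Theorem 1, Proposition 1).
2. Two hidden layers attain the same rates without thickness (Theorem 2).
3. For thick supports, latent dimension $k\ge D+2$ and weight bound $S^b$ with $b\ge1$, the rates are attainable exactly when $L\min\{k,b\}$ is at least of order $\beta$, up to factors depending on $D$ (Corollary 1).

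The proofs are in the supplementary materials.

## 2 Preliminaries

### 2.1 Notation

Let $I=[0,1]$, $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. We write $\lambda$ for Lebesgue measure, $H^\beta(I^D)$ for the Hölder space, and $F_\#\mu$ for a pushforward. The total variation and 1-Wasserstein distances are $\mathrm{TV}$ and $W_1$. For a signed measure, $\|\mu\|_{BL}$ is the supremum of $\int f\,d\mu$ over 1-Lipschitz $f$ with $|f|\le1$.

The constants $c,C>0$ may change between lines. They may depend on the dimension, on the parameters of the class of measures, and on $k,L,b$. They never depend on $S$ or on the individual measure.

### 2.2 General Framework of GANs

Let $Z$ be uniform on $I^k$. For a generator $g:I^k\to\mathbb R^D$, let $P_g$ be the law of $g(Z)$. In [DS] the latent dimension is $k=D$. Here it is part of the architecture.

Let $P_n$ be the empirical measure of $n$ observations from $P^*$, and $P_{g,n'}$ that of $n'$ generated points. For a class $\mathcal F$ of discriminators, put $d_{\mathcal F}(P,P')=\sup_{f\in\mathcal F}\int f\,d(P-P')$. A GAN with generator class $\mathcal G$ selects

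$$\hat g\in\operatorname*{argmin}_{g\in\mathcal G}d_{\mathcal F}(P_n,P_{g,n'}).\tag{1}$$

### 2.3 Neural Networks for Generators

Let $\Xi_k(S,B,L)$ be the set of networks $I^k\to\mathbb R^D$ with $L$ hidden ReLU layers, an affine output layer, and at most $S$ nonzero weights and biases, each of absolute value at most $B$. We take $B=S^b$ with a fixed $b\ge0$.

## 3 Disconnected Support Property

### 3.1 Introduction and Example

Let $D\ge2$, and let $P^\circ$ be the uniform distribution on the union of

$$\Omega_1=\{x\in I^D: x_1\le\tfrac14,\ x_2\le\tfrac12+x_1^2\},\qquad \Omega_2=\{x\in I^D:x_1\ge\tfrac34\}.$$

This measure presents two difficulties. A continuous generator must cross the gap between the components, and a piecewise affine generator must follow a curved boundary.

### 3.2 Mathematical Formulation of Disconnected Supports

Fix $D\ge2$, $\beta\ge1$, integers $M,J\ge1$, and $\Lambda\ge1$.

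**Definition 1.** (Piecewise Smooth Measures)
The class $\mathcal P$ consists of the probability measures with a density

$$p=\sum_{m\in[M]}p_m\mathbf 1_{\Omega_m},\qquad \Omega_m=\{x\in I^D:\psi_{m,j}(x)\ge0\text{ for all }j\in[J]\}.$$

Here $p_m$ and $\psi_{m,j}$ have $H^\beta(I^D)$-norm at most $\Lambda$, $p_m\ge0$ on $\Omega_m$, and

$$\lambda\{x\in I^D:|\psi_{m,j}(x)|\le t\}\le\Lambda t\quad\text{for all }t>0.\tag{2}$$

The horizon functions of [DS] satisfy (2). Thus $\mathcal P$ covers the locally smooth densities of that paper, once their pieces are extended to the cube. Its boundaries are $2\beta$-smooth, whereas $\beta$-smooth boundaries suffice here. Corners and tangential intersections are allowed.

**Definition 2.** (Thick Support)
Let $\omega:(0,1]\to(0,\infty)$. The class $\mathcal P_\omega$ consists of the $P\in\mathcal P$ with the following property. For each $x\in\mathrm{Supp}(P)$ there is a vector $v$ such that, for every $s\in(0,1]$, we have $p\ge\omega(s)$ almost everywhere on the ball with center $x+sv$ and radius $\omega(s)$.

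In words, a straight segment leads from every point of the support into its interior. This holds if the components are Lipschitz domains and the density is bounded below by a constant, or by a constant times a power of the distance to the boundary.

### 3.3 Difficulty with Disconnected Supports

We first record what generators cannot do.

**Proposition 1.** *(Limits of Generators) Fix $k,L,b$, and write $\Xi=\Xi_k(S,S^b,L)$ with $S\ge2$.*

*(a) For every $g\in\Xi$, both $\mathrm{TV}(P^\circ,P_g)$ and $W_1(P^\circ,P_g)$ are at least*

$$c\,S^{-\min\{5kL,\ (b+1)(L+1)\}}.$$

*(b) Suppose that $M,J\ge2$, that $\Lambda$ is large enough, and that $\sup_s\omega(s)/s$ is small enough. Then*

$$\sup_{P\in\mathcal P_\omega}\inf_{g\in\Xi}\mathrm{TV}(P,P_g)\ge c(S\log S)^{-\beta/D},\qquad \sup_{P\in\mathcal P_\omega}\inf_{g\in\Xi}W_1(P,P_g)\ge c(S\log S)^{-(\beta+1)/D}.$$

The proof of (a) also shows that every mixture of $S$ log-concave laws stays at distance at least $cS^{-5}$ from $P^\circ$. The usual construction of shallow generators spends a few units on each component of such a mixture, so it cannot give fast rates.

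## 4 Approximation and Generalization by Shallow Generators

Write the latent variable as $(z_0,z_1,\dots,z_K,Z',V_1,\dots,V_r)$, where $Z'$ and the $V_j$ lie in $I^D$. Put $V=V_1+\dots+V_r$.

A *gate* is a map $A(z)\mathbf 1\{z_0>\gamma(z)\}$. Here $A$ (with values in $\mathbb R^D$) and $\gamma$ are affine with coefficients bounded by $C$, and $\gamma$ does not depend on $z_0$. A bounded number of ReLU units in one layer reproduce a gate outside a thin slab.

A *digit law* with center $x\in I^D$, base $N$, degree $R$ and radius $\rho\le1$ is the law of

$$x+G(d/N)+\zeta Z'.\tag{3}$$

The vector $d$ is uniform on $\{0,\dots,N-1\}^K$ and independent of $Z'$. The map $G:\mathbb R^K\to\mathbb R^D$ is a polynomial of degree at most $R$. Its coefficients and $\zeta$ are at most $\rho$ in absolute value.

Although (3) mixes $N^K$ components, $O(N)$ gates can sample it with probability of order $1/N$.

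**Lemma 1.** *(Sampling with Controlled Failures) Let $\mu$ be the law (3), let $I_0\subset I$ be an interval, and let $|\sigma|\le\sqrt D$ and $0<c_0\le1$. There is a sum $g$ of at most $CN$ gates that vanishes for $z_0\notin I_0$ and has the following property. Given $z_0\in I_0$, the law of $g(Z)$ is*

$$\theta\mu+(1-\theta)\mu',$$

*where $\theta=\theta(N,K,R)\ge c/N$, and $\mu'$ is a mixture of laws of $y+Ec_0V$ with $E\in[K+1]$ and $|y-x-E\sigma|\le C\rho$. The constants depend only on $D,K,R,r$.*

We can therefore choose where the failures go, and their density is smooth. This leads to the main theorem.

**Theorem 1.** *(One Hidden Layer) Let $k\ge33D\beta$ and $b\ge3\beta$. For all large $S$ and every $P\in\mathcal P_\omega$, there is $g\in\Xi_k(S,S^b,1)$ such that*

$$\mathrm{TV}(P,P_g)\le CS^{-\beta/D}\quad\text{and}\quad W_1(P,P_g)\le CS^{-(\beta+1)/D}.\tag{4}$$

**Proof Outline**: Let $h\asymp S^{-1/D}$. A coarse spline below $p$ contains all of the mass except $O(h^{1/2})$, and gates sample it directly. We split the remainder into nonnegative semialgebraic pieces at dyadic scales. Each piece is approximated by a mixture of digit laws with base $O(h^{-1/4})$. By Lemma 1, sampling these laws produces failures of total mass $O(h^{1/4})$. We send the failures into the interior and lower the spline coefficients there to compensate. □

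For example, for every $a$ there is a fixed latent dimension with which one hidden layer generates the uniform law on two disjoint balls with total variation error $O(S^{-a})$.

A second hidden layer eliminates the failures, and further layers can replace latent coordinates.

**Theorem 2.** *(Two or More Hidden Layers) Let $L\ge2$, $(k-D-1)(L-1)\ge25D\beta$ and $bL\ge15\beta$. For all large $S$ and every $P\in\mathcal P$, some $g\in\Xi_k(S,S^b,L)$ satisfies (4).*

**Corollary 1.** *(Choice of Architecture) Let $k\ge D+2$, $b\ge1$ and $L\ge1$. If $L\min\{k,b\}\ge100D^2\beta$, then $\Xi_k(S,S^b,L)$ attains (4) on $\mathcal P_\omega$. If $L\min\{k,b\}<\beta/(5D)$, then it attains neither rate, even for the single measure $P^\circ$.*

A standard minimum distance argument turns Theorem 1 into a generalization bound.

**Corollary 2.** *(Convergence Rate) Take $k,b$ as in Theorem 1, $S=\lceil n^{D/(2\beta+D)}\rceil$ and $n'\ge n$. There are a finite class $\mathcal G\subset\Xi_k(S,S^b,1)$ and a finite class $\mathcal F$ of signed indicator functions for which (1) satisfies*

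$$\sup_{P^*\in\mathcal P_\omega}\mathbb E\,\mathrm{TV}(P^*,P_{\hat g})\le Cn^{-\beta/(2\beta+D)}.$$

This is the classical minimax rate for $\beta$-smooth densities with a known support.

## 5 Discussion

Proposition 1 shows that with $k=D$, as in [DS], the depth must indeed grow with $\beta$. Theorem 1 shows that for thick supports this comes from the choice $k=D$. The curved boundary requires the product $Lk$ to be large, and the gap requires $Lb$ to be large. Depth contributes to both products, but more noise and larger weights can supply them instead.

The results concern the existence of generators with uniform noise, and say nothing about training. The constants grow quickly with $D$ and $\beta$. We do not know whether thickness can be removed from Theorem 1.

### 5.1 Related Works

Petersen & Voigtlaender (2018) and Imaizumi & Fukumizu (2019) treat piecewise smooth functions, with depth growing in the smoothness. For generators, Yang et al. (2022) obtain the Wasserstein rate $S^{-1/D}$ without smoothness, and Perekrestenko et al. (2021) use deep space-filling constructions. Chen et al. (2020) and Stéphanovitch et al. (2024) exploit smoothness by approximating a generating map.

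The closest result on shallow generators is that of Kwon & Chae (2024). They obtain nearly minimax rates for smooth densities by implementing Gaussian mixtures. As Section 3.3 explains, this mechanism cannot resolve a curved discontinuity at the rates (4) when $\beta$ is large.

Bailey & Telgarsky (2018) raised the question of trading network size against noise. We use their count of affine pieces and their way of expanding noise with tent maps. That separated modes force large derivatives is known (Tanielian et al., 2020; Salmona et al., 2022; Tam et al., 2026), and the exponent $(b+1)(L+1)$ in Proposition 1 is an instance of this fact. Part (b) of that proposition is a standard entropy argument.

Lemma 2 below is a version, for measures, of the parametrization method of Yomdin (1987) and Gromov (1987). Computing with digit expansions in small depth is familiar from threshold circuits (Siu & Bruck, 1991). Distributing accuracy over dyadic scales is classical in approximation theory. The new ingredients are Lemma 1 and the absorption of its failures.

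## 6 Conclusion

For piecewise smooth measures with thick support, one hidden layer approximates as well in the worst case as any fixed number of layers, up to logarithms, provided that it has enough uniform noise and polynomially large weights. Two hidden layers suffice without thickness. The depth needed to approximate a generating map is therefore not the depth needed to generate its law.

# Supplementary Materials

## A Some Additional Information

### Semialgebraic Functions

A set has *complexity* at most $\chi$ if it is a Boolean combination of $\chi$ polynomial inequalities of degree at most $\chi$, with arbitrary real coefficients. The complexity of a function is that of its graph. We use three standard facts (van den Dries, 1998), which hold uniformly in the coefficients.

- **(S1)** Sums, products, quotients, maxima, compositions and partial derivatives preserve bounded complexity.
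- **(S2)** Fix $q$ and boundedly many functions of bounded complexity on a subset of $I^d$. Up to a null set, the subset is a disjoint union of boundedly many bands $\{(x,y):x\in X,\ a_-(x)<y<a_+(x)\}$ of bounded complexity. On each band the functions are $C^q$, and their $y$-derivatives up to order $q$ have constant sign.
- **(S3)** A function of bounded complexity has boundedly many monotone pieces on each line.

### Splines

Let $\varphi$ be the density of $V$. It is the tensor B-spline of order $r$ and belongs to $W^{r-1,\infty}$. For a mesh $H$ and $\nu\in\mathbb Z^D$, put $\varphi_\nu(x)=\varphi(x/H-\nu)$. These functions are nonnegative and sum to one.

Let $\bar f_\nu$ be the average of $f$ over $H(\nu+I^D)$. There are finitely many constants $\alpha_{\nu'}$ with sum one such that, with $\tau_\nu(f)=\sum_{\nu'}\alpha_{\nu'}\bar f_{\nu+\nu'}$, the operator $f\mapsto\sum_\nu\tau_\nu(f)\varphi_\nu$ reproduces polynomials of degree less than $r$ (de Boor et al., 1993, Ch. III). This operator preserves integrals, and Taylor's theorem gives

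$$\Big\|f-\sum_\nu\tau_\nu(f)\varphi_\nu\Big\|_\infty\le CH^{r-1}\|f\|_{W^{r-1,\infty}}.\tag{5}$$

## B Proofs

### B.1 Proof of Lemma 1

We may assume $R\ge1$. For a nonzero multi-index $e$, iterated finite differences give

$$u^e=\frac1{|e|!}\sum_{0\le a\le e}(-1)^{|e-a|}\binom ea(a\cdot u)^{|e|}.$$

Hence $G(u)=\sum_aG_a(a\cdot u)$, where $a$ ranges over nonnegative integer vectors with $1\le|a|\le R$, and each $G_a$ is bounded by $C\rho$ on $[0,R]$.

Let $t$ be the increasing affine function of $z_0$ that maps $I_0$ onto $[-N-2,N+2]$. Put

$$y_j=(N+1)z_j-1+t\quad(j\in[K]),\qquad Y=\bigcup_{i=0}^{N-1}[i,i+1/R).$$

Count the failed checks by

$$E=\mathbf 1\{t\in[-N-2,N+2]\setminus[0,1]\}+\sum_{j\in[K]}\mathbf 1\{y_j\in[-1,N+1]\setminus Y\},$$

and define

$$g=\mathbf 1\{z_0\in I_0\}(x+\zeta Z')+\sum_aG_a\Big(\frac{\lfloor a\cdot y\rfloor}N\Big)\mathbf 1\{0\le a\cdot y<|a|N\}+E\,(\sigma+c_0V).$$

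Each summand is an affine map times a step function, with $O(N)$ steps, of $t$, $y_j$ or $a\cdot y$. These variables increase in $z_0$ with slope at least $2N+4$. After division by that slope, each threshold has bounded coefficients. So $g$ is, almost everywhere, a sum of $O(N)$ gates. We distinguish three cases.

*Outside $I_0$.* Either all $y_j>N+1$ or all $y_j<-2$. Every term vanishes.

*Inside $I_0$, with $E=0$.* This event says that $t\in[0,1]$ and that all $y_j\in Y$. Given $t\in[0,1]$, the $y_j$ are independent and uniform on an interval of length $N+1$ that contains $[0,N]$. The conditional probability of the event is therefore

$$\theta=\frac1{2N+4}\Big(\frac N{R(N+1)}\Big)^K\ge\frac cN,$$

and on it the digits $d_j=\lfloor y_j\rfloor$ are independent and uniform. Since $0\le a\cdot(y-d)<1$, we have $\lfloor a\cdot y\rfloor=a\cdot d$. Thus $g$ equals (3).

*Inside $I_0$, with $E\ge1$.* Here $g=x+E\sigma+O(\rho)+Ec_0V$. The vector $V$ is independent of $E$ and of the $O(\rho)$ term. This gives the stated form of $\mu'$. □

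### B.2 Approximation by Digit Laws

**Lemma 2.** *Fix $d,l,\chi$ and $\eta>0$. Let $F:I^d\to\mathbb R^l$ and $w:I^d\to[0,\infty)$ have complexity and supremum norm at most $\chi$. For every $\varepsilon\in(0,1]$ there are at most $C\varepsilon^{-\eta}$ polynomial maps $\Pi_i:I^d\to\mathbb R^l$, with degrees and coefficients bounded by $C$, and weights $\pi_i\ge0$ with sum $\int w$, such that*

$$\Big\|F_\#(w\lambda)-\sum_i\pi_i(\Pi_i)_\#\lambda\Big\|_{BL}\le C\varepsilon.$$

*Here $C=C(d,l,\chi,\eta)$.*

*Proof.* The error bound implies that the total masses differ by $O(\varepsilon)$. So the condition on $\sum_i\pi_i$ can be restored at the end, by rescaling or by adding a constant map. We may assume $\eta\le1$ and $\varepsilon<1/4$. We use induction on $d$, the case $d=0$ being trivial. Put $\delta=\varepsilon^{\eta/4}$ and $q=\lceil8/\eta\rceil$, so that $\delta^q\le\varepsilon^2$.

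Discard $\{w\le\varepsilon\}$ and split the rest into $O(\log(1/\varepsilon))$ dyadic level sets of $w$. On each of them, factor out a constant so that $w\in[1/2,1]$. Apply (S2), with order $q+1$, to $w$ and the coordinates of $F$.

Let $f$ be one of these functions on a band, and let $\Delta$ be the distance from $y$ to the ends of its fiber. We claim that

$$|\partial_y^jf|\le C\Delta^{-j}\qquad(0\le j\le q).\tag{6}$$

For $j\ge1$, the function $|\partial_y^jf|$ is monotone along the fiber. It is therefore at least its value at $y$ on an adjacent interval of length $\Delta/2$. Integrating over that interval and using (6) for $j-1$ proves the claim.

Write $y=a_-(x)+(a_+(x)-a_-(x))v$ and discard $v\notin[\varepsilon,1-\varepsilon]$. Divide the remaining range into $O(\delta^{-1}\log(1/\varepsilon))$ intervals, each of length at most $\delta$ times its distance from $\{0,1\}$. Altogether we have discarded mass $O(\varepsilon)$ and obtained $O(\varepsilon^{-\eta/2})$ pieces.

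Fix a piece and parametrize its fibers affinely by $s\in I$. Its measure is $u_0(x)w(x,s)\,dx\,ds$, where $u_0$ is bounded and has bounded complexity. By (6), the $j$-th $s$-derivatives of $F$ and $w$ are $O(\delta^j)$.

Use the mass coordinate $t=\int_0^sw(x,s')\,ds'$, which ranges over $[0,m(x)]$ with $m(x)\le1$. Since $\partial_t=w^{-1}\partial_s$, we have $\partial_t^jF=O(\delta^j)$ for $j\le q$. Taylor expansion gives

$$F=\sum_{j<q}c_j(x)t^j+O(\varepsilon^2),\qquad m(x)=\tilde m(x)+O(\varepsilon^2),$$

where

$$c_j=\frac{(w^{-1}\partial_s)^jF}{j!}\Big|_{s=0},\qquad \tilde m=\Big(\sum_{j<q}\frac{\partial_s^jw(x,0)}{(j+1)!}\Big)_+.$$

These functions are bounded, and they have bounded complexity by (S1). Substitute $t=m(x)u$. Up to an error $O(\varepsilon^2)$ in $\|\cdot\|_{BL}$, the image of the piece is the image of $u_0\tilde m\,dx\,du$ under

$$(x,u)\mapsto\sum_{j<q}c_j(x)\tilde m(x)^ju^j.$$

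Apply the induction hypothesis to the map $(c_j\tilde m^j)_{j<q}$ and the weight $u_0\tilde m$, both extended by zero, with accuracy $\varepsilon^2$ and exponent $\eta/4$. It gives $O(\varepsilon^{-\eta/2})$ polynomial maps $(\Pi'_{i,j})_{j<q}$. Set

$$\Pi_i(u',u)=\sum_{j<q}\Pi'_{i,j}(u')u^j.$$

For a test function $f$, the function $(c_j)\mapsto\int_If(\sum_jc_ju^j)\,du$ is bounded by one and $C$-Lipschitz. The error on the piece is thus $O(\varepsilon^2)$. Summing over the pieces completes the induction. □

From now on, set

$$r=\lceil2\beta\rceil+3,\qquad K'=\lceil8\beta+16\rceil,\qquad K=DK'\le25D\beta.$$

For a large integer $\ell_0$, put $H=2^{-\ell_0}$, $\ell_1=2\ell_0$ and $h=2^{-\ell_1}=H^2$. Extend $p$ by zero, and let $c_\nu$ be its essential infimum on the support of $\varphi_\nu$. Then

$$\sum_\nu c_\nu\varphi_\nu\le p\ \text{ a.e.},\qquad \int\Big(p-\sum_\nu c_\nu\varphi_\nu\Big)\le CH.\tag{7}$$

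To see the second bound, remove the points of $I^D$ that are within $CH$ of $\partial I^D$ or at which some $|\psi_{m,j}|\le CH$. By (2) they have measure $O(H)$. At any other point, $p$ is $C$-Lipschitz on the supports of all splines that contain it.

**Lemma 3.** *Let $P\in\mathcal P$, and let $q_*$ be either $0$ or $\sum_\nu c_\nu\varphi_\nu$. There is a probability measure $P'=q_*\lambda+\sum_i\pi_i\mu_i$, with $\pi_i>0$, such that*

$$\mathrm{TV}(P,P')\le Ch^\beta,\qquad W_1(P,P')\le Ch^{\beta+1}.$$

*Each $\mu_i$ is a digit law with center $x_i\in\mathrm{Supp}(P)$, degree at most $C$ and radius at most $CH$. The bases are powers of two with $N_i\le2h^{-1/4}$ and $\sum_iN_i^2\le Ch^{-D}$.*

*Proof.* **An increasing approximation.** Let $f$ be one of the functions $p_m,\psi_{m,j}$. Let $T_\ell f$ be its piecewise Taylor polynomial on the dyadic cubes of side $2^{-\ell}$, so that $|f-T_\ell f|\le A2^{-\ell\beta}$ for a constant $A$. The function $f^{(\ell)}=T_\ell f-3A2^{-\ell\beta}$ satisfies

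$$f-4A2^{-\ell\beta}\le f^{(\ell)}\le f-2A2^{-\ell\beta}.$$

Since $\beta\ge1$, it increases with $\ell$. Put $q_{\ell_0-1}=q_*$ and

$$q_\ell=\max\Big\{q_*,\ \sum_m(p_m^{(\ell)})_+\prod_j\mathbf 1\{\psi^{(\ell)}_{m,j}\ge0\}\Big\},\qquad \ell_0\le\ell\le\ell_1.$$

Then $q_{\ell-1}\le q_\ell\le p$ almost everywhere, and (2) gives $\int(p-q_{\ell_1})\le Ch^\beta$.

For each cube $Q$ of level $\ell\in[\ell_0,\ell_1]$, call $(q_\ell-q_{\ell-1})\mathbf 1_Q$ its *piece*. It is nonnegative and has bounded complexity. Call $Q$ *regular* if $\ell>\ell_0$ and all $|\psi_{m,j}|>4A2^{-(\ell-1)\beta}$ on $Q$. Define

$$(a_Q,T_Q)=\begin{cases}(2^{-\ell\beta},\ 2^{\ell_1-\ell})&\text{if }Q\text{ is regular},\\(1,\ h^{-1})&\text{otherwise.}\end{cases}$$

The piece is bounded by $Ca_Q$, because on a regular cube the indicators at levels $\ell-1$ and $\ell$ are exact.

An irregular cube with $\ell>\ell_0$ lies in some $\{|\psi_{m,j}|\le C2^{-\ell}\}$. By (2) there are $O(2^{\ell(D-1)})$ such cubes at level $\ell$. Including the $h^{-D/2}$ cubes of level $\ell_0$, there are $O(h^{-(D-1)})$ irregular cubes, of total volume $O(1)$.

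**Approximating a piece.** Rescale $Q$ to $I^D$ and divide the piece by $a_Q$, obtaining a weight $w$. Put $\varepsilon=T_Q^{-(\beta+2)}$. Apply Lemma 2 to the identity map, with accuracy $\varepsilon^2$ and $\eta=1/(8\beta+16)$. This gives $O(T_Q^{1/4})$ polynomial maps.

Let $N$ be the power of two in $[T_Q^{1/4},2T_Q^{1/4})$. Replace each of the $D$ uniform arguments of these maps by $\sum_{j\in[K']}d_jN^{-j}$, with independent uniform digits. Since $N^{-K'}\le\varepsilon^2$, the $BL$ error remains $O(\varepsilon^2)$.

Now add the independent noise $\varepsilon Z'$. Convolution with its law sends functions bounded by one to $C/\varepsilon$-Lipschitz functions. The two convolved measures therefore differ by $O(\varepsilon)$ in total variation. By (S3), the convolution changes $w$ by $O(\varepsilon)$ in $L^1$.

Scaling back gives a mixture of digit laws with the same mass as the piece, supported within $C2^{-\ell}$ of $Q$. Its total variation error is at most $Ca_Q2^{-\ell D}\varepsilon$, and its transport error is at most $C2^{-\ell}$ times this. If the piece has positive mass, the center can be taken in $Q\cap\mathrm{Supp}(P)$ by changing the constant term of $G$.

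**Summing.** For $\gamma=0$ (total variation) and $\gamma=1$ (transport), the regular cubes contribute at most

$$C\sum_{\ell\le\ell_1}2^{-\ell(\beta+\gamma)}2^{-(\ell_1-\ell)(\beta+2)}\le Ch^{\beta+\gamma}.$$

The irregular cubes contribute $O(h^{\beta+2})$.

Replace $p-q_{\ell_1}$ by its averages on the cubes of side $h$. This costs $O(h^{\beta+\gamma})$ and adds at most $h^{-D}$ digit laws with $N=1$. Finally,

$$\sum_iN_i^2\le h^{-D}+C\sum_{\ell\le\ell_1}2^{\ell D}2^{3(\ell_1-\ell)/4}+Ch^{-(D-1)}h^{-3/4}\le Ch^{-D}.\qquad\square$$

### B.3 Proof of Theorem 1

We use $1+K+D+Dr\le33D\beta$ latent coordinates. Apply Lemma 3 with $q_*=\sum_\nu c_\nu\varphi_\nu$. By (7), $\sum_i\pi_i\le CH$.

**Sampling the digit laws.** Let $v_i$ be the vector of Definition 2 at $x_i$. Note that $|v_i|\le\sqrt D$. Put

$$\sigma_i=\frac{v_i}{K+1},\qquad \omega_0=\min_{E\in[K+1]}\omega\Big(\frac E{K+1}\Big),$$

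and fix $c_0\le1$ with $(K+1)c_0r\sqrt D\le\omega_0/4$.

Let $\theta_i$ be the success probability of Lemma 1 for $\mu_i$. Take disjoint intervals $I_i\subset I$ of lengths $\pi_i/\theta_i$, placed consecutively. They fit for small $h$, because

$$\sum_i|I_i|\le Ch^{-1/4}H=Ch^{1/4}.$$

Apply Lemma 1 on each $I_i$. Together these intervals generate the measure $\sum_i\pi_i\mu_i+\kappa\lambda$, where $\kappa$ is the density of the failures.

The function $\kappa$ is a mixture of translates of the densities of $Ec_0V$, $E\in[K+1]$. Hence

$$\|\kappa\|_{W^{r-1,\infty}}\le Ch^{1/4}.\tag{8}$$

For small $H$, it is supported in the balls of radius $\omega_0/2$ around the points $x_i+E\sigma_i$. On the concentric balls of radius $\omega_0$ we have $p\ge\omega_0$.

**Absorbing the failures.** If $\tau_\nu(\kappa)\ne0$, the support of $\varphi_\nu$ lies within $CH$ of the support of $\kappa$. For small $H$ this implies $c_\nu\ge\omega_0$. By (8), $|\tau_\nu(\kappa)|\le Ch^{1/4}$. So for small $h$,

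$$c'_\nu:=c_\nu-\tau_\nu(\kappa)\ge0\quad\text{for all }\nu.$$

The spline operator preserves integrals, so

$$\sum_\nu c'_\nu H^D+\sum_i|I_i|=\Big(\int q_*-\int\kappa\Big)+\Big(\sum_i\pi_i+\int\kappa\Big)=1.$$

We can therefore partition the rest of $I$ into intervals of lengths $c'_\nu H^D$. When $z_0$ lies in the interval of $\nu$, output $H(\nu+V)$. This takes two gates and contributes the density $c'_\nu\varphi_\nu$.

Let $\tilde g$ be the sum of all the gates. There are $O(h^{-D})$ of them, and

$$P_{\tilde g}=P'+\Big(\kappa-\sum_\nu\tau_\nu(\kappa)\varphi_\nu\Big)\lambda.$$

The last term has integral zero and bounded support. By (5) and (8), its density is $O(H^{r-1})=O(h^{\beta+1})$. Thus $P_{\tilde g}$ satisfies the error bounds of Lemma 3.

**Passing to ReLU units.** Put $B_0=h^{-D-\beta-1}$. Replace each gate, coordinate by coordinate, by

$$(A+B_0(z_0-\gamma))_+-(B_0(z_0-\gamma))_+.\tag{9}$$

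This expression is bounded by $|A|$. It equals the gate unless $|z_0-\gamma|\le C/B_0$, an event of probability $O(1/B_0)$. All the replacements together change the law by $O(h^{-D}/B_0)=O(h^{\beta+1})$ in both distances.

The resulting network has one hidden layer and at most $C_1h^{-D}$ nonzero parameters, each $O(B_0)$. Choose the largest $\ell_0$ with $C_1h^{-D}\le S$. Then $h\asymp S^{-1/D}$, and the parameters are $O(S^{2\beta})$, hence at most $S^b$ for large $S$. This proves (4). □

### B.4 Proof of Theorem 2

Apply Lemma 3 with $q_*=0$. Let $N$ be the largest base, which every $N_i$ divides. Partition $I$ into intervals $I_i=[s_i,s_i']$ of lengths $\pi_i$. Reserve $D+1$ latent coordinates for $z_0$ and $Z'$, and copy them through the layers.

**The first $L-2$ layers.** Let $T$ be the continuous tent map that sends each $[j/N,(j+1)/N]$ affinely onto $I$. For uniform $z$, each iterate $T^j(z)$ is uniform, and the digits $\lfloor NT^j(z)\rfloor$, $j\ge0$, are independent and uniform.

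Since $(k-D-1)(L-1)\ge K$, at most $\min\{K,L-2\}$ tent layers produce $K$ variables $\xi_1,\dots,\xi_K$ with independent base-$N$ leading digits. Each such layer has $O(N^2)$ parameters of size $O(N)$. Any remaining layers among the first $L-2$ copy values.

**The last two layers.** Put $B_0=h^{-2D-\beta-1}$. The next layer contains the units $(\xi_j-e/N)_+$ and $(\xi_j-e/N-1/B_0)_+$ for $j\in[K]$ and $e\in[N-1]$. A combination of $O(N_i)$ of them gives a number $d_j\in[0,N_i]$. It equals $\lfloor N_i\xi_j\rfloor$ unless $\xi_j$ is within $1/B_0$ of a multiple of $1/N$. This layer also contains the two units of $o_i=(s_i-z_0)_++(z_0-s_i')_+$.

Decompose the polynomial of $\mu_i$ into ridge terms $G_a$ as in B.1. On the integers $0\le u\le RN_i$, write

$$G_a(u/N_i)=\sum_{e=-1}^{RN_i-1}w_{a,e}(u-e)_+$$

with bounded coefficients. The last hidden layer and the output compute

$$\sum_{a,e}w_{a,e}(a\cdot d-e-B_0^2o_i)_+.$$

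When the digits are exact, this equals $G(d/N_i)$ for $z_0\in I_i$. It vanishes if $z_0$ is at distance at least $1/B_0$ from $I_i$. Add $\mathbf 1\{z_0\in I_i\}(x_i+\zeta_iZ')$ by means of (9), and sum over $i$.

The number of parameters is $O(\sum_iN_i^2)=O(h^{-D})$, and the output is always $O(h^{-D})$. Outside an event of probability $O(h^{-D}/B_0)$, it coincides with an exact sample from $P'$. So (4) holds with $h\asymp S^{-1/D}$.

**Balancing the weights.** Add a constant unit to each hidden layer, so that only the first layer has biases. Let $B_1,\dots,B_{L+1}\ge1$ bound the parameters of the successive affine maps. We can take

$$\prod_jB_j\le CN^KB_0^2\le Ch^{-K/4-2(2D+\beta+1)}\le S^{15\beta}$$

for large $S$. Let $\bar B$ be their geometric mean, and multiply the $j$-th affine map by $\bar B/B_j$. By positive homogeneity the network computes the same function. Its parameters are now at most $S^{15\beta/(L+1)}\le S^b$. □

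### B.5 Proof of Proposition 1

**(a) The curved boundary.** Each hidden layer cuts a convex cell by at most $S$ hyperplanes, giving at most $(S+1)^k$ cells. Thus $g$ is affine on each of $n_0\le(S+1)^{kL}$ convex cells, and $P_g$ is a mixture of $n_0$ log-concave measures. Each such measure satisfies $\mu((A+A')/2)\ge\sqrt{\mu(A)\mu(A')}$ (Borell, 1975).

Put $f(x)=\frac12+x_1^2-x_2$, $\delta=1/(8(n_0+1))$ and $u=\delta^2/8$. Define

$$A_i=\{x: 2i\delta\le x_1\le(2i+1)\delta,\ f(x)\le u\}\quad(0\le i\le n_0),$$

$$F=\{x:0\le x_1\le\tfrac14,\ f(x)\le-u\}.$$

If $x\in A_i$ and $y\in A_j$ with $i\ne j$, then

$$f\Big(\frac{x+y}2\Big)=\frac{f(x)+f(y)}2-\frac{(x_1-y_1)^2}4\le-u.$$

Hence $\mu(F)\ge\min\{\mu(A_i),\mu(A_j)\}$. Each component $\mu$ therefore has $\mu(A_i)>\mu(F)$ for at most one $i$. Since there are $n_0+1$ sets, some $i$ satisfies $P_g(A_i)\le P_g(F)$.

On the other hand, $P^\circ(A_i)\ge c\delta u$ and $P^\circ(F)=0$. This gives $\mathrm{TV}\ge c\delta^3$. Moreover, $F$ is at distance at least $cu$ from $\mathrm{Supp}(P^\circ)$, and a part of $A_i$ of $P^\circ$-mass $c\delta u$ is at distance at least $cu$ from the complement of $A_i$. Any coupling must move mass $c\delta u$ either into $F$ or from this part out of $A_i$. So $W_1\ge c\delta^5\ge cS^{-5kL}$.

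**The gap.** The Lipschitz constant of $g$ is at most $S^{(b+1)(L+1)}$. Let $\phi$ be $0$ on $(-\infty,0.4]$, $1$ on $[0.6,\infty)$, and linear in between. Unless both errors exceed a constant, $\phi(g_1(Z))$ takes each of the values $0$ and $1$ with probability at least $1/4$. The $L^1$ Poincaré inequality on $I^k$ then gives

$$c\le\mathbb E|\nabla(\phi\circ g_1)(Z)|\le5S^{(b+1)(L+1)}P_g\{0.4\le x_1\le0.6\}.$$

The last set is at distance $0.15$ from $\mathrm{Supp}(P^\circ)$. Both errors are therefore at least $cS^{-(b+1)(L+1)}$.

**(b)** Place order $\delta^{-D}$ disjoint cubes of side $\delta$ inside $\Omega_2$. Let $\phi_i$ be rescaled copies, on these cubes, of a fixed nonzero smooth bump with mean zero and $|\phi_i|\le1$. For small $\delta$ and $\epsilon_i=\pm1$, adding $c\delta^\beta\sum_i\epsilon_i\phi_i$ to the density of $P^\circ$ gives a measure in $\mathcal P_\omega$.

The Varshamov–Gilbert bound gives $\exp(c\delta^{-D})$ sign vectors that differ pairwise in a fixed fraction of their coordinates. Any two of the corresponding measures differ by at least $c\delta^\beta$ on a test function $f=\sum_i\epsilon_i\phi_i$. This function is bounded by one and is $C/\delta$-Lipschitz.

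Networks in $\Xi$ can be taken to have width at most $S$. They have $S^{O(S)}$ sparsity patterns and depend on their parameters in an $S^{O(1)}$-Lipschitz way. So $\exp(CS\log(S/\delta))$ supremum-norm balls of radius $\delta^{\beta+2}$ cover $\Xi$.

Take $\delta^{-D}=C'S\log S$ with $C'$ large, and assign any generator to each measure. Two of the generators lie in the same ball, so their expectations of the corresponding $f$ differ by $O(\delta^{\beta+1})$. For one of the two, $|\int f\,d(P-P_g)|\ge c\delta^\beta$. Both bounds follow. □

### B.6 Proof of Corollaries 1 and 2

**Corollary 1.** For $L=1$, apply Theorem 1. For $L\ge2$ and $k\ge D+2$, we have $(k-D-1)(L-1)\ge kL/(2D+4)\ge25D\beta$, so Theorem 2 applies. Conversely, $(b+1)(L+1)\le4bL$. Under the second condition, the exponent in Proposition 1(a) is therefore smaller than $\beta/D$. □

**Corollary 2.** We follow Yatracos (1985). Put $\delta=S^{-\beta/D}$. By (2), changing all $p_m$ and $\psi_{m,j}$ by $\delta$ in supremum norm changes $p$ by $O(\delta)$ in $L^1$. The Kolmogorov–Tikhomirov bound for Hölder balls then gives a $C\delta$-net of $\mathcal P_\omega$ in total variation with at most $e^{CS}$ elements.

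Let $\mathcal G$ consist of their approximants from Theorem 1. Let $\mathcal F$ contain, for each pair $g,g'\in\mathcal G$, the functions $\pm\mathbf 1_A$ for a set $A$ attaining $\mathrm{TV}(P_g,P_{g'})$. By Hoeffding's inequality and a union bound,

$$\Delta:=d_{\mathcal F}(P_n,P^*)+\max_{g\in\mathcal G}d_{\mathcal F}(P_{g,n'},P_g)$$

satisfies $\mathbb E\Delta\le C\sqrt{S/n}\le C\delta$. Choose $\dot g\in\mathcal G$ with $\mathrm{TV}(P^*,P_{\dot g})\le C\delta$. The definition (1) gives

$$\mathrm{TV}(P_{\hat g},P_{\dot g})=d_{\mathcal F}(P_{\hat g},P_{\dot g})\le2\Delta+2d_{\mathcal F}(P_n,P_{\dot g,n'})\le4\Delta+C\delta.$$

The triangle inequality and $\delta\le n^{-\beta/(2\beta+D)}$ complete the proof. □
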